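# A short proof of the approximate inference hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inference machine for recursive functions on the rationals of $[0,1]$ may be asked only to approximate its target. Moser introduced such versions of next-value, explanatory and behaviorally correct inference, and determined how they compare with one another and with the exact notions. We give a short, self-contained proof of his classification, including the positions of the continuous and the uniformly continuous recursive functions. Every separation comes from one of two elementary lemmas on binary sequences, applied directly or through a coding given by a single formula. Neither the recursion theorem nor any earlier theorem of inductive inference is assumed. The same argument yields the hierarchies with a fixed rational tolerance $0<\varepsilon\le 1/2$, and proves Moser's conjecture that $BC_\infty\subsetneq\bigcap_\varepsilon BC_\varepsilon$.

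*AMS classification:* 03D20, 68T05

*Keywords:* Inductive inference; Approximate inference

## 1. Introduction

### 1.1. Exact and approximate inference

In the model of learning that goes back to Gold [9], a machine reads the values of a recursive function one at a time and responds to each with a guess. It may try to predict the next value ($NV$), to settle on one program for the function ($EX$), or to produce programs that are all correct from some point on ($BC$). These goals are successively easier to meet; see Bārzdiņš [2], Blum and Blum [4], and Case and Smith [6].

When the values are rational numbers, a wrong guess may still be a good one. Moser [11], in work partly announced by Cenzer and Moser [7], asks only that the error tend to zero. This gives the classes $NV_\infty$, $EX_\infty$ and $BC_\infty$, and variants $PEX_\infty$ and $PBC_\infty$ in which every conjectured program must be total. His main result determines the inclusions among these five classes and the three exact ones. Each approximate notion infers more than its exact counterpart, and $NV_\infty$ and $BC_\infty$ are incomparable. The uniformly continuous recursive functions can be approximately inferred, while the continuous ones cannot. The full statement is Theorem 10 below.

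### 1.2. Earlier proofs and the present one

The inclusions are easy, and the work lies in the separations. In [11] these require

- a stage construction of a uniformly continuous function (Theorem 23 there);
- a diagonalization using the recursion theorem (Theorem 31);
- four separate simulations of one machine by another, each ending in a classical non-inferability theorem (Theorem 27, its $BC_\infty$ counterpart, and Theorems 30 and 34);
- an appeal to the proof of a theorem on inference with anomalies (Proposition 33).

We know of no later proof of the classification.

We replace all of this, including the quoted theorems, by two short lemmas on binary sequences. The first forces wrong guesses, and the second forces changes of mind. They reach rational functions through codings in which the $n$th value depends only on bits $0,\dots,n$. A machine reading such a function is in effect reading bits, so we need only ask what happens when one bit is flipped. In particular, a Newton series codes bits into uniformly continuous functions, and this one formula gives both lower bounds for that class.

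The ingredients have classical sources. Lemma 2 is the effective Baire category argument of Mehlhorn [10], whose use in learning is described in [3, 8], combined with self-description as in [4]. Lemma 3 is a variant of the diagonalizations of [2, 6] separating $BC$ from $EX$; see also the formalization in [1]. We express it by a partial predictor, using an observation of Podnieks [12], and take as witness everything the predictor learns, in the spirit of [5]. Its two constant tails let it apply directly to approximate hypotheses. The inclusion arguments are essentially those of [11], and the codings other than the Newton series are adapted from examples there.

Section 2 contains the two lemmas, and Section 3 proves the classification. Section 4, which is not needed for that proof, treats inference to within a fixed tolerance.

## 2. Preliminaries

### 2.1. Notation

Fix an effective enumeration $q_0=0,\ q_1=1,\ q_2,\dots$ of $I_{\mathbb Q}=[0,1]\cap\mathbb Q$ without repetitions. We identify $f:I_{\mathbb Q}\to I_{\mathbb Q}$ with its sequence of values, writing $f(n)$ for $f(q_n)$ and $f|n$ for $\langle f(0),\dots,f(n-1)\rangle$. The partial recursive functions from $I_{\mathbb Q}$ to $I_{\mathbb Q}$ are $\Phi_0,\Phi_1,\dots$, in a standard numbering, and $QREC$ is the class of total ones. Its subclasses $RC$, $RUC$ and $QSET$ consist of the continuous, the uniformly continuous and the $\{0,1\}$-valued functions. Thus $QSET$ is the set of recursive binary sequences.

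A set of binary strings is *dense* if every binary string has an extension in it. "Almost all" means all but finitely many.

### 2.2. Exact inference

A *machine* is a total recursive function on finite sequences from $I_{\mathbb Q}$. Its outputs are elements of $I_{\mathbb Q}$ for next-value inference, and indices otherwise. In the latter case, with the machine $M$ and the target $f$ understood, we write $h_n=\Phi_{M(f|n)}$. We say that $M$ *converges* to $e$ on $f$ if $M(f|n)=e$ for almost all $n$.

**Definition 1.** A class $\mathcal C\subseteq QREC$ belongs to $NV$, $EX$ or $BC$ if a single machine $M$ satisfies the corresponding condition for every $f\in\mathcal C$.

- $NV$: $M(f|n)=f(n)$ for almost all $n$.
- $EX$: $M$ converges on $f$ to an index of $f$.
- $BC$: $h_n=f$ for almost all $n$.

Let $P$ be a partial recursive function from finite sequences to $I_{\mathbb Q}$. We say that $P$ *predicts* $f$ if $P(f|n)$ is defined and equal to $f(n)$ for almost all $n$. Let $P^\sigma$ be the sequence that begins with $\sigma$ and continues by the rule $P^\sigma(n)=P(P^\sigma|n)$ for as long as this is defined. An index of $P^\sigma$ can be computed from $\sigma$. If $P$ predicts $f$, then $P^{f|n}=f$ for almost all $n$. Hence the functions predicted by $P$ are recursive and form a class in $BC$. This is the observation of Podnieks mentioned above.

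### 2.3. Two lemmas on binary sequences

**Lemma 2.** *There is a class $\mathcal D\subseteq QSET$ in $EX$ such that every dense r.e. set of binary strings contains infinitely many initial segments of some member of $\mathcal D$.*

**Proof.** Let $W_0,W_1,\dots$ be the standard list of r.e. sets of binary strings. To compute $d_i$, begin with $0^i1$ and repeatedly pass to the first proper extension enumerated into $W_i$. If $W_i$ is dense, then $d_i$ is total and has infinitely many initial segments in $W_i$. Let $\mathcal D$ consist of the total $d_i$. An $EX$-machine for $\mathcal D$ reads $i$ from the position of the first $1$, and from then on outputs a fixed index of $d_i$. $\square$

**Lemma 3.** *There is a class $\mathcal B\subseteq QSET$ in $BC$ with the following property. If a total recursive map from binary strings to indices converges on every member of $\mathcal B$, then it has the same limit on two members of the form $\sigma0^\infty$ and $\sigma1^\infty$.*

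**Proof.** Let $M_0,M_1,\dots$ be the standard list of partial recursive maps from binary strings to indices. Call a string $\tau$ extending $0^i1$ a *turn* if $\tau=0^i1$ or $M_i(\tau)\ne M_i(\tau^-)$, where $\tau^-$ is $\tau$ without its last bit. Define a partial recursive $P$ on binary strings containing a $1$ as follows.

- If $\tau$ is not a turn, output its last bit.
- If $\tau$ is a turn, search for a bit $a$ and a $k\ge1$ such that $\tau a^k$ is a turn, and output $a$.

Here $P$ diverges if the search never ends or a required value of $M_i$ is undefined. Let $\mathcal B$ be the class of binary sequences that $P$ predicts. Then $\mathcal B\in BC$.

Suppose that $M_i$ is total and converges on every member of $\mathcal B$. If $P$ were defined at every turn extending $0^i1$, then $P^{0^i1}$ would be total and belong to $\mathcal B$. After each turn, this sequence repeats the chosen bit until it reaches another turn, as it must by the choice of that bit. So $M_i$ would not converge on it.

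Therefore the search fails at some turn $\sigma$ extending $0^i1$. Neither $\sigma0^\infty$ nor $\sigma1^\infty$ has a turn beyond $\sigma$. Hence $P$ predicts both, and $M_i$ converges to $M_i(\sigma)$ on both. $\square$

## 3. The approximate inference classes

### 3.1. The criteria

Throughout, $\varepsilon$ and $\delta$ denote rationals in $(0,1/2]$. Put $\|h-f\|=\sup_n|h(n)-f(n)|$ if $h$ is total, and $\|h-f\|=1$ otherwise. The following definition collects the criteria of [11].

**Definition 4.** The *error* of a machine $M$ on $f$ is

- for $NV$, the number $\limsup_n|M(f|n)-f(n)|$;
- for $EX$, the number $\limsup_n|\Phi_e(n)-f(n)|$ if $M$ converges on $f$ to an index $e$ of a total function, and $1$ otherwise;
- for $BC$, the number $\limsup_n\|h_n-f\|$.

For each of these three types $X$, a class $\mathcal C\subseteq QREC$ is in $X_\infty$ if some machine has error $0$ on every $f\in\mathcal C$. It is in $X_\varepsilon$ if some machine has error less than $\varepsilon$ on every $f\in\mathcal C$. The types $PEX$ and $PBC$ are defined like $EX$ and $BC$, using machines all of whose outputs are indices of total functions.

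Since $X_\infty\subseteq X_\varepsilon\subseteq X_{1/2}$, a lower bound against $X_{1/2}$ applies at every tolerance.

### 3.2. Inclusions

**Proposition 5.** *Each arrow in Fig. 1 is an inclusion, and $RUC\in PBC_\infty$.*

$$
\begin{array}{ccccccc}
 & & BC & & & & \\
 & \nearrow & & \searrow & & & \\
EX & \longrightarrow & EX_\infty & \longrightarrow & BC_\infty & & \\
\uparrow & & \uparrow & & \uparrow & & \\
NV & \longrightarrow & PEX_\infty & \longrightarrow & PBC_\infty & \longrightarrow & NV_\infty
\end{array}
$$

*Fig. 1. The exact and approximate inference classes.*

**Proof.** Five of the arrows are immediate from the definitions. We check the other five.

Given an $NV$-machine $M$ and the data $f|n$, find the least $k\le n$ such that $M(f|m)=f(m)$ for $k\le m<n$, and output the index of $M^{f|k}$. All these hypotheses are total. If $M$ predicts $f$, then $k$ stabilizes and the final hypothesis is $f$. So $NV\subseteq EX$ and $NV\subseteq PEX_\infty$.

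For $EX_\infty\subseteq BC_\infty$ and $PEX_\infty\subseteq PBC_\infty$, overwrite the first $n$ values of $h_n$ with $f|n$. Once the machine has converged to $e$, the new hypothesis is at distance $\sup_{m\ge n}|\Phi_e(m)-f(m)|$ from $f$, and this tends to the original error. For $PBC_\infty\subseteq NV_\infty$, predict $h_n(n)$.

To infer $RUC$, let $h_0=0$. For $n\geq1$ let $h_n(q)=f(q_i)$, where $q_i$ is the first point nearest to $q$ among $q_0,\dots,q_{n-1}$. The largest gap between these points tends to zero, so $\|h_n-f\|\to0$ whenever $f$ is uniformly continuous. $\square$

### 3.3. Separations

Two separations need no coding.

**Theorem 6.** *$EX\not\subseteq NV_{1/2}$ and $BC\not\subseteq EX_{1/2}$.*

**Proof.** For any next-value machine $M$, the binary strings $\tau a$ with $a\in\{0,1\}$ and $|M(\tau)-a|\ge1/2$ form a dense recursive set. By Lemma 2, $M$ has error at least $1/2$ on some member of $\mathcal D$. So $\mathcal D\notin NV_{1/2}$.

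If $\mathcal B\in EX_{1/2}$, then by Lemma 3 one final hypothesis serves for both $\sigma0^\infty$ and $\sigma1^\infty$. Almost all its values are then both less than and greater than $1/2$, which is impossible. $\square$

**Definition 7.** A *coding* assigns to each $b\in QSET$ a function $f_b\in QREC$ in such a way that $f_b(n)$ is a recursive function of the string $b|(n+1)$. We write $\{f_b\}$ for its range.

**Lemma 8.** *Fix a coding and $j\in\{0,1\}$. Suppose there are infinitely many $n$ such that, for every $b$, flipping the bit $b(n)$ changes $f_b(n+j)$. Then $\{f_b\}\notin BC$. If all these changes have size at least $2\varepsilon$, then $\{f_b\}\notin BC_\varepsilon$; if in addition $j=0$, then $\{f_b\}\notin NV_\varepsilon$.*

**Proof.** Suppose that $M$ infers $\{f_b\}$ under the criterion in question. Its *guess* at stage $n$ on $f$ is $h_n(n+j)$, or $M(f|n)$ in the next-value case. The guess *misses* if it is defined and differs from $f(n+j)$, by any amount for $BC$ and by at least $\varepsilon$ for the other two criteria. On each $f_b$, almost all guesses are defined and only finitely many miss. A miss at stage $n$ depends only on $b|(n+j+1)$. Thus
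$$W=\{\,b|(n+j+1):\ \text{the guess at stage $n$ on $f_b$ misses}\,\}$$
is an r.e. set containing only finitely many initial segments of each $b\in QSET$.

Given $\sigma$, put $b=\sigma0^\infty$ and choose $n\ge|\sigma|$ as in the hypothesis, so large that the guess at stage $n$ on $f_b$ is defined. Flipping $b(n)$ leaves $f_b|n$ unchanged, and hence leaves the guess unchanged. By hypothesis it moves $f_b(n+j)$ far enough that the guess misses for at least one of the two sequences. Both extend $\sigma$, so $W$ is dense. This contradicts Lemma 2. $\square$

The remaining separations come from four codings.

**Theorem 9.**

(a) *$PEX_\infty\not\subseteq BC$.*

(b) *$NV_\infty\not\subseteq BC_{1/2}$.*

(c) *$RUC\notin BC$ and $RUC\notin EX_\infty$. Hence $PBC_\infty\not\subseteq EX_\infty$.*

(d) *$RC\notin BC_{1/2}$ and $RC\notin NV_{1/2}$.*

**Proof.** (a) Let
$$f_b(n)=b(n)/(n+1).$$
The constant hypothesis $0$ shows that $\{f_b\}\in PEX_\infty$. Apply Lemma 8 with $j=0$.

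(b) Let
$$f_b(n)=b(n)/(n+1)\quad(n\text{ even}),\qquad f_b(n)=b(n-1)\quad(n\text{ odd}).$$
Predict $1$ when $n$ is odd and the preceding value is positive, and predict $0$ otherwise. This is accurate to within $1/(n+1)$, so $\{f_b\}\in NV_\infty$. Apply Lemma 8 to the even $n$, with $j=1$ and $\varepsilon=1/2$.

(c) Let
$$f_b(x)=\sum_{k\ge0}\frac{b(k)}{2^{k+1}}\prod_{i<k}|x-q_i| .$$
The series converges uniformly on $[0,1]$, so its sum is uniformly continuous, with values in $[0,1]$. At $x=q_n$ the terms with $k>n$ vanish, and the coefficient of $b(n)$ is positive. Thus we have a coding into $RUC$, and Lemma 8 with $j=0$ gives $RUC\notin BC$.

Suppose that $RUC\in EX_\infty$ via $M$, and apply Lemma 3 to the map $b|n\mapsto M(f_b|n)$. For some $\sigma$, the functions $u=f_{\sigma0^\infty}$ and $v=f_{\sigma1^\infty}$ receive the same final hypothesis, so $u(n)-v(n)\to0$. But $u$ and $v$ are continuous and differ at $q_{|\sigma|}$. Hence $|u-v|$ is bounded away from $0$ on an interval containing infinitely many rationals, a contradiction.

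(d) For $q\in I_{\mathbb Q}$ the number $1/|q-1/\sqrt2|$ is irrational. Its integer part $\kappa(q)$ is therefore recursive and locally constant on $I_{\mathbb Q}$. Hence
$$f_b(q)=b\bigl(\min\{i:\kappa(q_i)=\kappa(q)\}\bigr)$$
is a coding into $RC$. Since $\kappa$ is unbounded, it takes a new value at $q_n$ for infinitely many $n$, and $f_b(n)=b(n)$ for those $n$. Apply Lemma 8 with $j=0$ and $\varepsilon=1/2$. $\square$

### 3.4. The complete hierarchy

**Theorem 10** (Moser's classification). *One of the eight classes in Fig. 1 is contained in another if and only if a directed path leads from the first to the second. In particular,*
$$NV\subsetneq NV_\infty,\qquad EX\subsetneq EX_\infty,\qquad BC\subsetneq BC_\infty,$$
*and $NV_\infty$ and $BC_\infty$ are incomparable. Of the eight classes, exactly $PBC_\infty$, $NV_\infty$ and $BC_\infty$ have $RUC$ as a member, and none has $RC$ or $QREC$ as a member.*

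**Proof.** Paths give inclusions by Proposition 5, and every class can be reached from $NV$. For each other class $X$, every class that cannot be reached from $X$ is contained in one of those listed beside $X$ in the table. The last column, together with Proposition 5, shows that $X$ is contained in none of the listed classes.

| $X$ | Maximal classes not reachable from $X$ | Theorems |
|---|---|---|
| $EX$ | $NV_\infty$ | 6 |
| $BC$ | $NV_\infty,\ EX_\infty$ | 6 |
| $PEX_\infty$ | $BC$ | 9(a) |
| $EX_\infty$ | $NV_\infty,\ BC$ | 6, 9(a) |
| $PBC_\infty$ | $EX_\infty,\ BC$ | 9(c) |
| $BC_\infty$ | $NV_\infty,\ EX_\infty,\ BC$ | 6, 9(a) |
| $NV_\infty$ | $BC_\infty$ | 9(b) |

The assertions about $RUC$, $RC$ and $QREC$ follow from Proposition 5, Theorem 9(c) and (d), and $RC\subseteq QREC$. $\square$

## 4. Inference to within a fixed tolerance

### 4.1. The "epsilon" hierarchies

The relations among these hierarchies, established in [11, Section 4], require no further diagonalization.

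**Theorem 11.** *Let $\delta,\varepsilon\in(0,1/2]$ be rational.*

(a) *$PEX_\varepsilon=PBC_\varepsilon\subsetneq EX_\varepsilon\subsetneq BC_\varepsilon$ and $PBC_\varepsilon\subsetneq NV_\varepsilon$. Moreover, $NV_\delta$ is incomparable with both $EX_\varepsilon$ and $BC_\varepsilon$.*

(b) *If $\delta<\varepsilon$, then $X_\delta\subsetneq X_\varepsilon$ for each $X\in\{NV,EX,BC,PEX,PBC\}$.*

**Proof.** (a) Overwriting the known values and predicting $h_n(n)$, as in Proposition 5, do not increase the error. With the definitions, this gives every inclusion except $PBC_\varepsilon\subseteq PEX_\varepsilon$.

For that inclusion we use identification by enumeration [9]. Effectively list the pairs $(e,r)$ in which $e$ is an output of the given machine and $r\in[0,\varepsilon)$ is rational. On $f|n$, find the first of the first $n$ pairs such that $|\Phi_e(m)-f(m)|\le r$ for all $m<n$, and output $e$. If there is no such pair, output an index of the zero function. When the given machine has error less than $\varepsilon$ on $f$, some pair satisfies $\|\Phi_e-f\|\le r$, and the new machine settles on the first such pair.

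Strictness and incomparability now follow from Theorems 6 and 9(b).

(b) Use the coding $f_b=2\delta b$. The constant hypothesis $\delta$ puts $\{f_b\}$ in $PEX_\varepsilon$, and hence in $X_\varepsilon$. By Lemma 8 this class is in neither $NV_\delta$ nor $BC_\delta$, one of which contains $X_\delta$. $\square$

### 4.2. The intersection of a hierarchy

Moser proves that $X_\infty\ne\bigcap_\varepsilon X_\varepsilon$ for $X=EX$ and $X=NV$, and conjectures the same for $BC$ [11, end of Section 4.1]. We have not found a solution in the literature. One example covers all five types.

**Theorem 12.** *Some class belongs to $PEX_\varepsilon$ for every $\varepsilon$, but to neither $NV_\infty$ nor $BC_\infty$. Consequently $X_\infty\subsetneq\bigcap_\varepsilon X_\varepsilon$ for each $X\in\{NV,EX,BC,PEX,PBC\}$.*

**Proof.** List, not necessarily effectively, all next-value machines with the criterion $NV_\infty$ and all index-valued machines with the criterion $BC_\infty$. By Lemma 8 applied to $f_b=2^{-i}b$, the $i$th machine fails its criterion on some recursive $g_i$ with values in $\{0,2^{-i}\}$. So $\{g_i:i\ge0\}$ is in neither $NV_\infty$ nor $BC_\infty$.

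Given $\varepsilon$, choose $m$ with $2^{-m}<\varepsilon$, and supply a machine with indices of $g_0,\dots,g_{m-1}$. It outputs the first of these that agrees with the data, or a fixed index of the zero function if none does. On $g_i$ it converges to a correct index, unless $g_i$ is absent from this finite list. In that case $i\ge m$ and the machine converges to the index of zero, with error at most $2^{-m}$. The last assertion follows from Proposition 5 and Theorem 11(a). $\square$

## 5. Summary and conclusions

The separations in the approximate inference hierarchy rest on two facts about bits. A dense r.e. set of strings is met infinitely often by a sequence that announces its own program. A machine that converges on every member of $\mathcal B$ fails to distinguish two constant tails. Suitable codings turn these facts into the full classification and the hierarchies with fixed tolerance. The results of [11, Section 5] on generic oracles and recursive moduli are separate from this classification, and we have not treated them.
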